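\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\htau}{\widehat{\tau}}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Short Proof of Exact Community Recovery in Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic, degree-corrected and popularity-adjusted blockmodels are three
nested descriptions of community structure in a network. Bhadra, Tang and
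Sengupta attached to each a least-squares loss on the adjacency spectral
embedding. They showed that if the maximum expected degree $\delta$ grows faster
than $\log n$, then the minimum loss is $O(1/\delta)$ and the minimizer recovers
every label. Their argument imports an entrywise eigenvector theorem and then
treats the models one at a time. We give a single self-contained proof under the
same assumptions. A count of walks shows that the embedding is nearly linear in
the node parameters within each community, and the orthonormality of its columns
then forces the fitted clusters apart. We also show that the result for
approximate minimizers requires a reassignment step, which appears in the
original proof but not in the original statement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Blockmodels explain the edges of a network through a hidden partition of its
nodes. In the stochastic blockmodel (SBM), the probability of an edge depends only
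on the communities of its endpoints \citep{holland}. The degree-corrected
blockmodel (DCBM) adds one parameter for each node \citep{karrer}, and the
popularity-adjusted blockmodel (PABM) has one for each pair of a node and a
community \citep{sengupta}. Spectral clustering has been analyzed under the first
two models by \citet{lyzinski} and \citet{lei}, among many others. Under the PABM,
communities correspond to subspaces, a fact exploited by \citet{noroozi},
\citet{koo} and \citet{yuan}.

\citet{bts} proposed a loss function for each of the three models. Their main
recovery result is Theorem~3.5 for the PABM, with Theorems~3.1 and~3.3 as its
counterparts for the SBM and the DCBM. It bounds the minimized loss and
guarantees exact recovery at expected degree $\omega(\log n)$.

The difficulty in such a result is to control every row of the spectral
embedding. \citet{bts} take this control from Theorem~3.2 of \citet{xie}. At
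logarithmic degree, row-wise bounds are usually obtained from leave-one-out
arguments \citep{abbe,xie}, recently in combination with local laws \citep{liu}.
The more direct Neumann series arguments of \citet{eldridge} and \citet{cape}
require degree at least $(\log n)^{2\xi}$ for some $\xi>1$. The proof in
\citet{bts} also uses a sharp bound on the spectral norm of the noise, the
Davis--Kahan and Wedin theorems, and a description of the population eigenvectors
under each model.

We give a proof that needs none of these inputs. It consists of two lemmas, each
proved from first principles with the help of Weyl's inequality and scalar tail
bounds. The first compares a sample eigenvector with its own image under the
probability matrix, so there are no population eigenvectors to compute or align.
The second is a deterministic statement about clustering that covers all three
losses at once.

Our proof builds on several earlier ideas. Expanding an eigenvector in powers of
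the noise and bounding the terms by high moments goes back at least to
\citet{erdos}; see \citet{yan} for more recent bounds on such powers. Closest to
our first lemma is the work of \citet{chen}, who used the same comparison and
reached the logarithmic scale for asymmetric noise with independent entries. For
symmetric noise, we observe that a crude version of the walk count of
\citet{furedi} is enough. The pigeonhole step that opens our second lemma, and the
final reassignment of nodes, are taken from \citet{bts}. The general plan of
deducing perfect clustering from a row-wise bound follows \citet{lyzinski}.

One point in the original statement needs correction. It asserts exact recovery
for every $(1+\epsilon)$-approximate minimizer, whereas the proof establishes it
after each node has been assigned to its nearest fitted cluster. We prove exact
recovery for global minimizers as they stand, and for approximate minimizers after
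this step. Without the step the assertion is false, as we show in
Theorem~\ref{thm:sharp}.

Section~\ref{sec:meth} puts the three models and their losses in a common form.
Section~\ref{sec:theory} gives the assumptions and results, and
Section~\ref{sec:conc} discusses their scope. Complete proofs are in the
supplementary material, where Sections~\ref{sec:pf1}--\ref{sec:pf3} contain the
whole argument for the main theorem.

\textit{Notations, models, and setup:}
Node $i\in[n]=\{1,\dots,n\}$ has label $\tau_i\in[K]$, with $K$ fixed. Write
$\GG_k=\{i:\tau_i=k\}$ and $n_k=|\GG_k|$. The adjacency matrix $A$ is symmetric
with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$,
are independent. For all $i,j\in[n]$,
\[
P_{ij}=\Omega_{\tau_i\tau_j}\ \ \text{(SBM)},\qquad
P_{ij}=\theta_i\Omega_{\tau_i\tau_j}\theta_j\ \ \text{(DCBM)},\qquad
P_{ij}=\lambda_{i\tau_j}\lambda_{j\tau_i}\ \ \text{(PABM)}.
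\]
All parameters lie in $[0,1]$, $\Omega$ is symmetric, and
$\max_{i\in\GG_k}\theta_i=1$ for each $k$. We put $\theta_i=1$ under the SBM and
$\lambda_i=(\lambda_{i1},\dots,\lambda_{iK})^\top$ under the PABM. Let
$\delta=\max_i\sum_jP_{ij}$, and let $d_1,d_2,\dots$ be the eigenvalues of $P$ in
decreasing order of magnitude.

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$
for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest Euclidean
norm of a row. Rows are written as column vectors, and $e_i$ is the $i$th standard
basis vector. An event holds \emph{with high probability} if it fails with
probability $O(n^{-c})$ for every $c>0$. Constants do not depend on $n$, and $n$
is taken to be sufficiently large.

\section{Methodology}
\label{sec:meth}

\subsection{Latent positions}

We describe each model by a dimension $m$, a scale $\rho$, and vectors
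$x_i\in\real^m$:
\[
\begin{array}{llll}
\text{SBM and DCBM:} & m=1, & \rho=\max_{k,\ell}\Omega_{k\ell}, & x_i=\theta_i;\\[3pt]
\text{PABM:} & m=K, & \rho=\max_i\|\lambda_i\|^2, & x_i=\lambda_i/\sqrt{\rho}.
\end{array}
\]
Set $r=mK$ and $\Delta=n\rho$. In every case $\|x_i\|\le1$ and $P_{ij}\le\rho$, so
$\|P\|\le\delta\le\Delta$. The model definitions show that, within a community,
the $i$th column of $P$ is linear in $x_i$. That is, there are $n\times m$
matrices $M_k$ with
\begin{equation}
Pe_i=M_kx_i,\qquad i\in\GG_k.
\label{eq:linear}
\end{equation}
In particular, $P$ has rank at most $r$.

Let the diagonal matrix $\hD$ contain the $r$ eigenvalues of $A$ of largest
magnitude, and let $\hU\in\real^{n\times r}$ contain corresponding orthonormal
eigenvectors. The rows $\hU_i$ form the adjacency spectral embedding. When $\hD$
is invertible, define
\[
R=\hU-P\hU\hD^{-1},\qquad T_k=\sqrt n\,\hD^{-1}\hU^\top M_k,\qquad
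y_i=\sqrt n\,\hU_i .
\]
Then Eq.~\eqref{eq:linear} and $\hU^\top\hU=I_r$ give
\begin{equation}
y_i=T_{\tau_i}x_i+\sqrt n\,R_i,\qquad\qquad \frac1n\sum_{i=1}^ny_iy_i^\top=I_r .
\label{eq:rows}
\end{equation}
We will need no estimates on the random matrices $T_k$.

\subsection{Objective functions and community detection}

By a \emph{prototype} we mean a single point of $\real^r$ under the SBM, and an
$m$-dimensional linear subspace of $\real^r$ under the DCBM and the PABM. The loss
of a labeling $t\in[K]^n$ is
\begin{equation}
Q(t)=\min_{F_1,\dots,F_K}\ \frac1n\sum_{i=1}^n\dist(y_i,F_{t_i})^2,
\label{eq:Q}
\end{equation}
where the minimum is over prototypes. The best point for a cluster is its mean,
and the best subspace is spanned by its $m$ leading singular vectors. Thus $Q$ is
exactly the loss $Q_1$, $Q_2$ or $Q_3$ of \citet{bts}, according to the model.

A labeling $\htau$ is a \emph{$(1+\epsilon)$-approximate solution} if
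$Q(\htau)\le(1+\epsilon)\min_tQ(t)$. The \emph{reassignment} $t^+$ of $t$ is
obtained by taking any prototypes that attain the minimum in Eq.~\eqref{eq:Q} and
giving each node the label of a nearest one. This is one iteration of the usual
$K$-means algorithm, or of the greedy algorithm of \citet{bts}.

\section{Theoretical results}
\label{sec:theory}

We begin with the only probabilistic ingredient, a bound on the remainder in
Eq.~\eqref{eq:rows}.

\begin{lemma}
\label{lem:embed}
Suppose that $\Delta=\omega(\log n)$ and $|d_r|\ge c\Delta$ for a constant $c>0$.
Then, with high probability, $\hD$ is invertible,
\[
\|R\|_{2\to\infty}=o(n^{-1/2}),\qquad\text{and}\qquad \|R\|_F^2=O(1/\Delta).
\]
\end{lemma}

Next we recall the assumptions of \citet{bts}. We use them only through two
consequences. The first is that
\begin{equation}
|d_r|\asymp\delta\asymp\Delta=\omega(\log n).
\label{eq:scale}
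\end{equation}
The second is that, for some constant $\gamma\in(0,1]$, all $i\in[n]$ and all
$k\in[K]$,
\begin{equation}
\gamma\le\|x_i\|\le1,\qquad
\frac1n\sum_{j\in\SC}x_jx_j^\top\succeq\gamma^2I_m
\quad\text{whenever }\SC\subseteq\GG_k,\ |\SC|\ge n_k/K .
\label{eq:spread}
\end{equation}

\subsection{Stochastic and degree-corrected blockmodels}

The assumptions are $\theta_{\max}/\theta_{\min}=O(1)$, which is automatic under
the SBM, and
\begin{itemize}
\item[\textbf{A1.}] $n_k\asymp n$ for every $k$.
\item[\textbf{A2.}] $|d_K|\ge c_0\delta$ for a constant $c_0>0$, and
$\delta=\omega(\log n)$.
\end{itemize}
Since $\theta_{\max}=1$, the $\theta_i$ are bounded away from zero, and
\textbf{A1} gives Eq.~\eqref{eq:spread}. If $\Omega_{k\ell}=\rho$, then any row of
$P$ indexed by $\GG_k$ has sum at least $\theta_{\min}^2n_\ell\rho$. Hence
$\delta\asymp\Delta$, and \textbf{A2} gives Eq.~\eqref{eq:scale}.

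\subsection{Popularity-adjusted blockmodel}

Here the assumptions are that, for positive constants $c_0,\gamma_1,\gamma_2$,
\begin{itemize}
\item[\textbf{B1.}] $n_k\asymp n$ for every $k$.
\item[\textbf{B2.}] $|d_{K^2}|\ge c_0\delta$ and $\delta=\omega(\log n)$.
\item[\textbf{B3.}] $\|\lambda_i\|\ge\gamma_1\sqrt\rho$ for every $i$.
\item[\textbf{B4.}]
$\sum_{i\in\SC}\lambda_i\lambda_i^\top\succeq(\gamma_2n_k\rho/K)\,I_K$ whenever
$\SC\subseteq\GG_k$ and $|\SC|\ge n_k/K$.
\end{itemize}
Eq.~\eqref{eq:spread} is immediate from \textbf{B1}, \textbf{B3} and \textbf{B4}.
If $i$ maximizes $\lambda_{i1}$ over $\GG_1$, then
\[
\delta\ge\sum_{j\in\GG_1}\lambda_{i1}\lambda_{j1}
\ge\sum_{j\in\GG_1}\lambda_{j1}^2\ge\gamma_2n_1\rho/K .
\]
Hence $\delta\asymp\Delta$, and \textbf{B2} gives Eq.~\eqref{eq:scale}.

\subsection{Exact recovery}

Our second lemma is deterministic. It says that prototypes which fit well on
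average classify every node correctly, with a margin.

\begin{lemma}
\label{lem:margin}
Assume Eq.~\eqref{eq:spread} and put $\alpha=\gamma^2/12$. Let $y_i\in\real^r$ and
$T_k\in\real^{r\times m}$, let $t$ be a labeling, and let $F_1,\dots,F_K$ be
prototypes. Suppose that
\[
\frac1n\sum_{i}y_iy_i^\top=I_r,\qquad
\max_i\|y_i-T_{\tau_i}x_i\|\le\alpha,\qquad
\frac1n\sum_{i}\dist(y_i,F_{t_i})^2\le\alpha^2 .
\]
Then there is a permutation $\sigma$ of $[K]$ such that, for every $i$ and every
$\ell\ne\tau_i$,
\[
\dist(y_i,F_{\sigma(\tau_i)})\le\gamma/4,\qquad
\dist(y_i,F_{\sigma(\ell)})\ge\gamma/2 .
\]
\end{lemma}

Together the two lemmas give the main result, which covers Theorems~3.1, 3.3
and~3.5 of \citet{bts} with the reassignment step made explicit.

\begin{theorem}
\label{thm:main}
Let $A$ come from an SBM or a DCBM satisfying \textbf{A1}--\textbf{A2} and
$\theta_{\max}/\theta_{\min}=O(1)$, or from a PABM satisfying
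\textbf{B1}--\textbf{B4}. Let $\epsilon\ge0$ be fixed, or vary with $n$ and remain
bounded. There is a constant $C$ such that the following holds with high
probability. For every $(1+\epsilon)$-approximate solution $\htau$, there is a
permutation $\sigma$ of $[K]$ with
\begin{itemize}
\item[(i)] $Q(\htau)\le C(1+\epsilon)/\delta$;
\item[(ii)] $\htau^+_i=\sigma(\tau_i)$ for all $i$;
\item[(iii)] $\#\{i:\htau_i\ne\sigma(\tau_i)\}\le C\epsilon n/\delta$.
\end{itemize}
In particular, $\htau$ itself recovers $\tau$ exactly if it is a global minimizer,
if it is unchanged by reassignment, or if $\epsilon<\delta/(Cn)$.
\end{theorem}

The last result shows that this range of $\epsilon$ is best possible up to a
constant. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, suppose also that $K\ge2$ and that
$c\rho\le P_{ij}\le1/2$ for all $i,j$ and a constant $c>0$. There is a constant
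$C'$ such that, with probability bounded away from zero, changing any one label of
$\tau$ produces a $(1+C'\delta/n)$-approximate solution.
\end{theorem}

\begin{remark}
If in addition $\delta=o(n)$, then for every fixed $\epsilon>0$ there are, with
probability bounded away from zero, $(1+\epsilon)$-approximate solutions that
mislabel a node. This occurs in all three models. Take two equal communities,
$6\mid n$, and $\rho=n^{-1/2}$. For the SBM and the DCBM, let
$\Omega_{11}=\Omega_{22}=\rho$, $\Omega_{12}=\rho/2$ and $\theta_i=1$. For the
PABM, let $\lambda_i=\sqrt\rho\,(\cos\phi_i,\sin\phi_i)^\top$, with each of the
angles $\pi/6,\pi/4,\pi/3$ used on a third of each community. Then \textbf{B1} and
\textbf{B3} are clear. The nonzero eigenvalues of $P$ are $n\rho/6$ times those of
a fixed $6\times6$ matrix of rank four, which gives \textbf{B2}. In any half of
$\GG_k$, two of the angles occur at least $n_k/12$ times each, which gives
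\textbf{B4}. For a $K$-means guarantee in another setting that includes the
reassignment step, see Lemma~A.8 of \citet{davison}.
\end{remark}

\section{Discussion}
\label{sec:conc}

We have derived exact recovery and the $O(1/\delta)$ bound on the loss for all
three blockmodels from the linearity property \eqref{eq:linear}. The proof is
short because clustering asks little of the embedding. The rows need only be
close to some linear image of the node parameters in each community, and
orthonormality makes these images well separated.

We have not sought the optimal rate for the row-wise error, since the theorem does
not need it. The lower bounds on misspecified losses that \citet{bts} use for the
power of their tests, Theorems~3.2 and~3.4 of that paper, are separate statements
and are not revisited here.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
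\renewcommand{\theequation}{A\arabic{equation}}

\begin{center}
{\Large\bf Supplementary material for ``A Short Proof of Exact Community Recovery
in Blockmodels''}
\end{center}

We quote three textbook inequalities. Weyl's inequality says that adding a matrix
$E$ changes each singular value by at most $\|E\|$. The other two concern a sum
$S$ of $n$ independent variables. If they are centered and bounded by $1$ in
absolute value, Bernstein's inequality gives
$\PP(|S|>a)\le2\exp\{-a^2/(2\operatorname{Var}S+2a/3)\}$. If they lie in $[0,b]$,
Hoeffding's inequality gives $\PP(S>\EE S+a)\le\exp\{-2a^2/(nb^2)\}$.

\section{Proof of Lemma \ref{lem:embed}}
\label{sec:pf1}

\begin{proof}
Put $E=A-P$, $L=\lceil\log n\rceil$ and $\eta=(L/\Delta)^{1/4}$, so that
$\eta\to0$. The entries of $E$ lie in $[-1,1]$. Those on the diagonal are
deterministic, and those above it are independent and centered with variance at
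most $\rho$. Below, $u$ denotes a deterministic vector with $\|u\|_\infty\le1$.

\smallskip
\emph{Counting walks.} We claim that if $p\ge2$ is even, $s\ge1$ and
$q=sp\le\Delta$, then
\begin{equation}
\EE\,(E^su)_i^{\,p}\le(4q\Delta)^{q/2}.
\label{eq:moment}
\end{equation}
Expand the left side as a sum over $p$-tuples of walks of length $s$ from $i$.
Read the $q$ steps of a tuple in order, and call a step \emph{new} if it ends at a
vertex not seen before, with $i$ counted as seen. If there are $b$ new steps, they
use $b$ distinct edges, none of them a loop. The term has expectation zero unless
each of these edges is used at least twice. In that case $b\le q/2$, and the
expectation is at most $\rho^b$ in absolute value. A tuple is determined by the
endpoints of its steps. There are at most $n$ choices for a new step, and at most
$b+1\le q$ for any other step. Since $q\le\Delta$, the sum is at most
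\[
\sum_{b\le q/2}\binom qb(n\rho)^bq^{\,q-b}\le2^q(q\Delta)^{q/2},
\]
which is Eq.~\eqref{eq:moment}.

For $1\le s\le L$, take $p=2\lceil L/s\rceil$, so that $2L\le q\le4L\le\Delta$. By
Markov's inequality,
\[
\PP\bigl(|(E^su)_i|>(\eta\Delta)^s\bigr)
\le\Bigl(\frac{16L}{\eta^2\Delta}\Bigr)^{q/2}=(4\eta)^q\le(4\eta)^{2L}
=n^{-\omega(1)}.
\]
Take a union bound over $i$, $s$, and the columns $u$ of $P/\rho$ and of $I_n$.
With high probability,
\begin{equation}
\max_{i,j}|(E^sP)_{ij}|\le\rho(\eta\Delta)^s\quad(1\le s\le L),\qquad
\max_{i,j}|(E^L)_{ij}|\le(\eta\Delta)^L .
\label{eq:powers}
\end{equation}
We work on this event. As $E$ is symmetric,
$\|E\|=\|E^L\|^{1/L}\le n^{1/L}\eta\Delta=o(\Delta)$. By Weyl's inequality, every
diagonal entry of $\hD$ has magnitude at least $c\Delta/2$.

\smallskip
\emph{The row-wise bound.} Let $v$ be a column of $\hU$, with eigenvalue $\mu$.
The corresponding column of $R$ is $w=v-Pv/\mu=Ev/\mu$. Substituting
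$v=Pv/\mu+Ev/\mu$ repeatedly gives
\[
w=\sum_{s=1}^{L-1}\frac{E^sPv}{\mu^{s+1}}+\frac{E^Lv}{\mu^L}.
\]
Let $\beta=2\eta/c$, so that $\eta\Delta/|\mu|\le\beta\to0$. By
Eq.~\eqref{eq:powers} and $\|v\|_1\le\sqrt n$,
\[
\sqrt n\,\|w\|_\infty\le\frac2c\sum_{s\ge1}\beta^s+n\beta^L=o(1).
\]
Since $R$ has a fixed number of columns, $\|R\|_{2\to\infty}=o(n^{-1/2})$.

\smallskip
\emph{The Frobenius bound.} Let $N$ be the strictly upper, or the strictly lower,
triangular part of $E$. The coordinates of $Nu$ are independent and centered, with
variance at most $\Delta$. Put $\xi_i=(Nu)_i^2/\Delta$. Bernstein's and
Hoeffding's inequalities give, respectively,
\[
\PP(\xi_i>n^{1/4})\le2e^{-n^{1/8}/3},\qquad
\PP\Bigl(\sum_i\min\{\xi_i,n^{1/4}\}>2n\Bigr)\le e^{-2\sqrt n}.
\]
Thus $\|Nu\|^2\le2n\Delta$ with high probability. Adding the two triangular parts
and the diagonal, we get
\begin{equation}
\|Eu\|\le4\sqrt{n\Delta}\quad\text{with high probability.}
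\label{eq:l2}
\end{equation}
A union bound over the columns of $P/\rho$ gives $\|EP\|_F\le4\Delta^{3/2}$.
Finally, $w=EPv/\mu^2+Ew/\mu$ and $\|E\|\le|\mu|/2$, so
$\|w\|\le2\|EP\|_F/\mu^2=O(\Delta^{-1/2})$.
\end{proof}

\section{Proof of Lemma \ref{lem:margin}}
\label{sec:pf2}

\begin{proof}
Let $\sigma(k)$ be a most frequent value of $t$ on $\GG_k$, and let
$\SC_k\subseteq\GG_k$ be the set on which it is taken. Then $|\SC_k|\ge n_k/K$.
Define $V_k\in\real^{r\times m}$ by replacing each column of $T_k$ with its
nearest point in $F_{\sigma(k)}$. Then $V_kx_i$ is the point of $F_{\sigma(k)}$
nearest to $T_kx_i$. For subspaces this holds by linearity, and under the SBM it
holds because $x_i=1$. Hence
$\|(T_k-V_k)x_i\|\le\alpha+\dist(y_i,F_{t_i})$ for $i\in\SC_k$, and
Eq.~\eqref{eq:spread} gives
\[
\gamma\|T_k-V_k\|_F
\le\Bigl(\frac1n\sum_{i\in\SC_k}\|(T_k-V_k)x_i\|^2\Bigr)^{1/2}\le2\alpha .
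\]
Consequently, for every node $i$,
\begin{equation}
\|y_i-V_{\tau_i}x_i\|\le\alpha+2\alpha/\gamma\le\gamma/4 .
\label{eq:near}
\end{equation}
This proves the first inequality of the lemma.

Now consider the square matrix $V=[V_1\mid\dots\mid V_K]$. For a unit vector
$z\in\real^r$, the numbers $(z^\top y_i)^2$ have average one. So for some $i$,
\[
1\le|z^\top y_i|\le|z^\top V_{\tau_i}x_i|+\gamma/4\le\|V^\top z\|+1/4 .
\]
All singular values of $V$ are therefore at least $3/4$. In particular its columns
are linearly independent. It follows that the columns of $V_k$ form a basis of the
span of $F_{\sigma(k)}$, and that these $K$ spans are distinct. Thus $\sigma$ is a
permutation. If $\ell\ne\tau_i$, every point of $F_{\sigma(\ell)}$ has the form
$V_\ell a$ with $a\in\real^m$, and Eq.~\eqref{eq:near} gives
\[
\|y_i-V_\ell a\|\ge\|V_{\tau_i}x_i-V_\ell a\|-\frac\gamma4
\ge\frac34\bigl(\|x_i\|^2+\|a\|^2\bigr)^{1/2}-\frac\gamma4\ge\frac\gamma2 .
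\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:pf3}

\begin{proof}
By Eq.~\eqref{eq:scale}, Lemma~\ref{lem:embed} applies, and we work on its event.
Choose for each $k$ a prototype containing the columns of $T_k$. It contains
$T_kx_i$ for all $i\in\GG_k$, so Eq.~\eqref{eq:rows} gives
$Q(\tau)\le\|R\|_F^2=O(1/\delta)$. Since $Q(\htau)\le(1+\epsilon)Q(\tau)$, this
proves (i).

Both $Q(\htau)$ and $\sqrt n\,\|R\|_{2\to\infty}$ are $o(1)$. By
Eq.~\eqref{eq:rows}, Lemma~\ref{lem:margin} therefore applies to $\htau$ and any
prototypes $F_1,\dots,F_K$ attaining $Q(\htau)$. The unique prototype nearest to
$y_i$ is $F_{\sigma(\tau_i)}$, which proves (ii).

Let $h$ be the number of nodes with $\htau_i\ne\sigma(\tau_i)$. With the
prototypes held fixed, correcting such a node lowers its squared distance by at
least $\gamma^2/4-\gamma^2/16$. As $Q(\sigma\circ\tau)=Q(\tau)$, we obtain
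\[
\frac{3\gamma^2}{16}\cdot\frac hn\le Q(\htau)-Q(\tau)\le\epsilon\,Q(\tau)
=O(\epsilon/\delta),
\]
which proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\label{sec:pf4}

\begin{proof}
We use the high-probability bounds obtained above. By Theorem~\ref{thm:main},
$\min_tQ(t)=Q(\tau)$. Since $\hU=P\hU\hD^{-1}+R$ and the rows of $P$ have norm at
most $\rho\sqrt n$, the $y_i$ are uniformly bounded. Keeping the optimal
prototypes for $\tau$, we see that changing one label raises the loss by $O(1/n)$.
It is therefore enough to show that $Q(\tau)\ge c'/\Delta$, for a constant $c'>0$,
with probability bounded away from zero.

Let $H$ be the orthogonal projection onto the column space of $P$, let
$\hH=\hU\hU^\top$, and let $J$ be the coordinate projection onto $\GG_1$. Let
$a_1\ge\dots\ge a_r$ be the eigenvalues of $\hU^\top J\hU$, which lie in $[0,1]$.
The least squared error in fitting the rows $\hU_i$, $i\in\GG_1$, by an
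$m$-dimensional subspace is $\sum_{j>m}a_j$. The other rows have Gram matrix
$I_r-\hU^\top J\hU$, so the least error in fitting them by an $(r-m)$-dimensional
subspace is $\sum_{j\le m}(1-a_j)$. Any $K-1$ prototypes lie in such a subspace.
Hence
\begin{equation}
Q(\tau)\ge\sum_{j>m}a_j+\sum_{j\le m}(1-a_j)\ge\sum_ja_j(1-a_j)
=\|J\hH(I-J)\|_F^2 .
\label{eq:offdiag}
\end{equation}

By Eq.~\eqref{eq:linear}, $JP$ has rank at most $m<r$. So there is a deterministic
unit vector $g$ with $Hg=g$ and $JPg=0$. For this vector,
\begin{equation}
JEg=JAg=J\hH(I-J)Pg+J\hH Eg+J(I-\hH)A(H-\hH)g .
\label{eq:identity}
\end{equation}
The projections $H$ and $\hH$ have equal rank, so
$\|H-\hH\|=\|(I-H)\hU\|\le\|R\|=O(\Delta^{-1/2})$. Weyl's inequality gives
$\|(I-\hH)A\|\le\|E\|=o(\Delta)$. Moreover,
$\|\hH Eg\|\le\|HEg\|+\|H-\hH\|\,\|E\|$. Here $\EE\|HEg\|^2=O(1)$, because
$z^\top Eg$ has bounded mean and variance for every deterministic unit vector $z$.
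Thus the last two terms in Eq.~\eqref{eq:identity} have norm $o(\sqrt\Delta)$ with
probability tending to one. By Eq.~\eqref{eq:offdiag} and $\|P\|\le\Delta$, we
then have
\begin{equation}
\|JEg\|\le\Delta\sqrt{Q(\tau)}+o(\sqrt\Delta).
\label{eq:lower}
\end{equation}

On the other hand,
\[
\EE\|JEg\|^2\ge\sum_{i\in\GG_1}\sum_{j\ne i}P_{ij}(1-P_{ij})g_j^2
\ge\frac{c\rho}{2}(n_1-1)\asymp\Delta .
\]
Writing $g=Pz$ with $\|z\|\le1/|d_r|$ shows that $\|g\|_\infty=O(n^{-1/2})$. So
$\|JEg\|^2=O(\Delta)$ with high probability by Eq.~\eqref{eq:l2}, and
$\|JEg\|^2\le n^2$ always. These three facts imply that $\|JEg\|^2$ exceeds half
its mean with probability bounded away from zero. Eq.~\eqref{eq:lower} now gives
the required lower bound on $Q(\tau)$.
\end{proof}

\end{document}
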